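# Optimal estimation of degree and size distributions by crawling large hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Large hypergraphs are often accessible only through queries that list the hyperedges of a node or the nodes of a hyperedge. Nakajima, Kodakari, and Aida proposed a non-backtracking higher-order random walk for this setting and left its sample complexity open. In this study, we determine the worst-case cost of estimation over all adaptive crawlers. We consider connected hypergraphs with relaxation time at most $\tau$, average degree at most $a$, and at most $N$ incidences. First, we show that estimating the degree distribution to expected $L^1$ error $\varepsilon$ takes $\Theta(\tau\ln N+\tau a\ln a/\varepsilon^2)$ queries, provided that $\tau$, $a$, and $1/\varepsilon$ exceed an absolute constant and $N$ exceeds a fixed power of $\tau a/\varepsilon$. The factor $\ln a$ disappears for the average degree and for proportions. After a burn-in, the non-backtracking walk attains these bounds. Second, in the same range, we show that crawlers limited to $N^c$ queries, for a small constant $c$, need $\Theta(\tau\ln N)$ rounds of parallel queries. Third, we find the leading constant. When the budget $Q$ and then $\tau$ and $a$ tend to infinity, with $N$ between a fixed power of $Q$ and $\exp(Q^{1/6})$, the optimal worst-case $L^1$ error is $(1+o(1))\sqrt{4\tau a\ln a/(\pi Q)}$. A new splitting crawler attains it, whereas the non-backtracking walk with its usual estimator needs asymptotically at least twice as many queries. The lower bounds hold already for simple graphs, and duality gives corresponding results for hyperedge sizes.

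**Keywords:** Hypergraphs, random walk, sampling, degree distribution, query complexity, minimax estimation

## 1 Introduction

Many networks can be observed only by following links from a known starting point. Random walks are the standard tool in this situation, both for online social networks [1] and for surveys of hidden populations [2]. A walk visits nodes in proportion to their degrees, and re-weighting the visits gives consistent estimates of node properties. The cost of such a study is the number of queries.

Hypergraphs pose the same problem with two kinds of queries, one for nodes and one for hyperedges. Luo et al. developed estimators based on the higher-order random walk (HO-RW) [3]. Nakajima et al. asked for a walk that gives accurate estimates from as few queries as possible [4]. Following the non-backtracking technique for graphs [5], they introduced the non-backtracking higher-order random walk (NB-HO-RW). They evaluated it numerically on the average degree, the average hyperedge size, and the $L^1$ errors of the degree and size distributions. They left its sample complexity for future work. Their question also leads beyond any one walk, because a crawler may remember every response, branch, and adapt to the degrees that it sees.

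Previous studies give partial answers for graphs. Ribeiro and Towsley bounded the error of a walk at each degree in terms of the spectral gap [6]. Building on Ref. [7], Chierichetti and Haddadan proved that the average of a bounded node score costs $\Theta(t_{\rm mix}\bar d/\varepsilon^2)$ queries, where $t_{\rm mix}$ is the mixing time and $\bar d$ is the average degree [8]. Their lower bound assumes that $\bar d$ grows faster than the logarithm of the number of nodes. They also gave a lower bound for approximating $\bar d$ within a constant factor. Other work estimates degree distributions [9, 10] or the number of hyperedges [11] from uniformly random nodes or edges, which a crawler does not have. To our knowledge, the cost of learning the whole degree distribution by crawling has not been determined, even for graphs.

In this study, we determine this cost in terms of the relaxation time $\tau$ of HO-RW, a bound $a$ on the average degree, and a bound $N$ on the size. Throughout, $\tau$ and $a$ are sufficiently large, the error is sufficiently small, and $N$ is at least polynomially large in the other parameters. Our contributions are threefold. First, we prove matching upper and lower bounds on the number of queries. They do not depend on the maximum degree, and they show that NB-HO-RW is optimal in the worst case up to a constant factor. Second, we show that even $N^c$ parallel queries shorten the burn-in by at most a constant factor. Third, we find the asymptotically exact constant for the degree distribution and a crawler that attains it. On the hardest inputs, the accuracy of one independent degree-biased sample costs about $2\tau$ queries, while the usual walk estimators pay at least about $4\tau$.

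## 2 Methods

We write $c$ and $C$ for positive absolute constants, whose values may differ between statements.

### 2.1 Hypergraph

Let $H$ be a connected hypergraph with nodes $v_1,\dots,v_n$ and hyperedges $e_1,\dots,e_m$, where $n,m\ge2$. We allow repeated hyperedges and hyperedges of size one, so that the roles of nodes and hyperedges can be exchanged. Our lower bounds use neither.

Let $d_i$ be the degree of $v_i$, let $\mathcal E=\{(i,\alpha):v_i\in e_\alpha\}$ be the set of incidences, and let $D=|\mathcal E|$. The average degree is $\bar d=D/n$, and the average size is $\bar s=D/m$. We denote by $p_d$ the proportion of nodes with degree $d$. Each node also has an attribute in $\{0,1\}$, and $\mu$ is the proportion of nodes with attribute 1.

Let $\nu_i=d_i/D$. For functions on nodes, the mean $\nu(f)$, the inner product $\langle f,g\rangle$, and the norm $\|f\|$ refer to $\nu$. We regard a graph as a hypergraph whose hyperedges have size two.

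### 2.2 Sampling by crawling

#### 2.2.1 Problem definition

We use the access model of Ref. [4]. Nodes have distinct identifiers in $\{1,\dots,N\}$, and so do hyperedges. A node query returns the attribute of the node and the set of identifiers of its hyperedges. A hyperedge query returns the set of identifiers of its nodes.

A *crawler* is a randomized algorithm that receives the identifier of a seed node and may query any identifier that it has seen. Its memory and computation are unlimited. A *round* is a batch of queries to identifiers known before the batch. Limits on queries and rounds must hold in every execution.

We consider three tasks. The output $\hat p$ is a probability vector, and $\hat\mu\in[0,1]$. The last column defines a quantity $\chi$ for each task.

| Task | Loss | $\chi$ |
|---|---|---|
| Degree distribution | $\lVert\hat p-p\rVert_1$ | $a\ln a$ |
| Average degree | $\min\{1,\lvert\hat d/\bar d-1\rvert\}$ | $a$ |
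| Proportion | $\lvert\hat\mu-\mu\rvert$ | $a$ |

Let $\mathcal H(\tau,a,N)$ be the class of hypergraphs with $\tau(H)\le\tau$, $\bar d\le a$, and $D\le N$. Here $a$ is an integer, and $\tau(H)$ is the relaxation time defined below. The crawler knows $\tau$, $a$, and $N$. Its *error* is its largest expected loss over this class and over all identifiers, attributes, and seeds.

#### 2.2.2 Existing random walks

We define two symmetric stochastic matrices on $\mathcal E$. The matrix $A$ keeps the hyperedge and moves to a uniformly chosen other node in it. The matrix $B$ keeps the node and moves to a uniformly chosen other hyperedge containing it. Either move stays put if there is no alternative. NB-HO-RW is the chain $(X_k,Y_k)$ with transition matrix $AB$, for which the uniform distribution on $\mathcal E$ is stationary [4].

HO-RW chooses a uniform hyperedge of the current node and then applies $A$. Its transition matrix $T$ on nodes is reversible with respect to $\nu$. We set $\tau(H)=1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of $T$. For a graph, $\tau(H)$ is the smallest constant such that, for every $f$,

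$$\min_{z\in\mathbb R}\sum_u d_u(f(u)-z)^2\le\tau(H)\sum_{\text{edges }uv}(f(u)-f(v))^2.\tag{1}$$

As in Ref. [4], each step of either walk costs two queries.

NB-HO-RW can be periodic or, on a cycle, reducible. We therefore start every walk with a *burn-in* of $b=\lceil10\tau\ln N\rceil$ steps of $(I+T)/2$ from the seed. The resulting node is within total variation distance $\sqrt N e^{-b/(2\tau)}\le N^{-4}$ of $\nu$ [12, Chapter 12]. NB-HO-RW then chooses its first hyperedge uniformly. We never use more than $N$ walks. Hence we may treat them as independent and stationary, which changes the expected loss by at most $2N^{-3}$.

#### 2.2.3 Splitting higher-order random walk

Suppose that a walk enters a rare community of low-degree nodes and stays for a roughly exponential time. The second moment of this time is twice its squared mean. Replacing the time by an accurate estimate of its mean should therefore halve the variance. Because such entries are rare, the estimate should be cheap.

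We turn this observation into a procedure that assumes no community structure, the splitting higher-order random walk (S-HO-RW). Splitting is a classical technique [13] and has been used to reduce the variance of Markov chain averages [14]. Our view of rare visits as clumps follows Aldous [15].

Fix an integer $K$ with $2\le K\le\tau$, and let $L=K\tau$. Fix a set $S$ of nodes whose members are recognized when queried. A *segment* is a trajectory $X_0,\dots,X_{\Lambda-1}$ of HO-RW with an independent length satisfying $P(\Lambda>t)=(1-1/L)^t$. One *block* of S-HO-RW proceeds as follows.

1. Generate a segment from the current node.
2. At each visit to $S$, toss a coin with success probability $K/\tau$. Let $\sigma$ be the time of the first success, with $\sigma=\Lambda$ if there is none.
3. If $\sigma<\Lambda$, generate $K$ independent segments from $X_\sigma$.
4. Take one more step from $X_{\Lambda-1}$. The next block starts at $X_\Lambda$.

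For a function $f$ on nodes, the score $Z(f)$ of the block has two parts. The first is $\sum_{t<\sigma}f(X_t)$. The second, present only if $\sigma<\Lambda$, is the average over the $K$ new segments of the sum of $f$ along the segment.

### 2.3 Estimation of node properties

The following two lemmas hold whenever $\tau(H)\le\tau$ (see Appendices A and B for the proofs).

**Lemma 1.** *For stationary NB-HO-RW, every function $f$ on nodes, and every $r\ge1$,*
$$\operatorname{Var}\Big(\frac1r\sum_{k=1}^rf(X_k)\Big)\le\frac{24\tau\|f\|^2}{r}.$$

**Lemma 2.** *Suppose that $\nu(S)\le K^{-4}$ and that $f\ge0$ vanishes outside $S$. Let $Z_1,\dots,Z_\ell$ be the scores of $\ell$ consecutive blocks started from $\nu$. Then $(\ell L)^{-1}\sum_jZ_j$ has mean $\nu(f)$ and variance at most*
$$\Big(1+\frac C{\sqrt K}\Big)\frac{\tau\|f\|^2}{\ell L}.$$
*The expected number of queries is at most $2\ell L(1+1/K)$.*

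We define $f_d(i)=\mathbf 1_{\{d_i=d\}}/d$, so that
$$\nu(f_d)=p_d/\bar d,\qquad\|f_d\|^2=p_d/(d\bar d).$$
Given nonnegative estimates $\Phi_d$ of $\nu(f_d)$, we set $\Psi=\sum_d\Phi_d$, $\hat p_d=\Phi_d/\Psi$, and $\hat d=1/\Psi$. The output is arbitrary if $\Psi=0$. When $\Phi_d$ is the average of $f_d$ along a walk, these are the re-weighted estimators of Ref. [4]. The triangle inequality gives

$$\|\hat p-p\|_1\le\sum_d|\bar d\,\Phi_d-p_d|+|\bar d\,\Psi-1|.\tag{2}$$

The function $i\mapsto1/d_i$ has squared norm at most $1/\bar d$. Thus, for $r$ steps of NB-HO-RW, possibly pooled over independent stationary walks, Lemma 1 yields

$$\mathbb E\|\hat p-p\|_1\le\sqrt{\frac{24\tau\bar d}{r}}\Big(1+\sum_d\sqrt{p_d/d}\Big).\tag{3}$$

To bound the sum, we apply the Cauchy–Schwarz inequality with $\sum_dp_d=1$ for $d\le a$ and with $\sum_ddp_d\le a$ for $d>a$. Since $\sum_{d>a}d^{-2}\le1/a$, we get, for $0\le t\le a$,

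$$\sum_{t<d\le a}\sqrt{p_d/d}\le\Big(\sum_{t<d\le a}\frac1d\Big)^{1/2},\qquad\sum_{d>a}\sqrt{p_d/d}\le1.\tag{4}$$

### 2.4 Limits on arbitrary crawlers

We first neutralize the information in long lists of identifiers. A random $k$-lift of a graph replaces each node by $k$ copies and each edge by an independent uniform perfect matching between the copies of its ends. Copies inherit attributes, so a lift has the same $p$, $\bar d$, and $\mu$. We assign its identifiers uniformly at random.

In the *tree run* on a graph, the crawler explores the universal covering tree instead. Each newly listed node or edge receives a uniformly random unused identifier. We prove Lemmas 3–7 in Appendices C–G.

**Lemma 3.** *Let $G$ be a connected simple graph with $n_0$ nodes and minimum degree at least three. Let $Q\ge1$, $0<\xi<1/2$, and $k\ge(n_0Q/\xi)^C$.*

*(a) With probability at least $1-\xi$, a random $k$-lift is connected and has relaxation time at most $\max\{\tau(G),20\}$.*

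*(b) For a crawler with $Q$ queries, the run on a random $k$-lift and the tree run can be coupled to agree with probability at least $1-\xi$.*

Next, we reduce crawling to independent sampling. Let $\mathcal P(\theta,a)$ be the set of distributions $p$ on pairs $(d,y)$ of a degree and an attribute, with $1/\theta\le d\le a^2$ and mean degree at most $a-1$. A *degree-biased sample* is a draw from $q_{d,y}\propto d\,p_{d,y}$. The three tasks are defined for $p$ as they are for a hypergraph.

**Lemma 4.** *Let $0<\theta\le1/100$, $\tau\ge\theta^{-2}$, $0<\xi<1/2$, and $N\ge(\tau aQ/\xi)^C$. Suppose that a crawler with $Q$ queries has error at most $\varepsilon$ on the simple graphs in $\mathcal H(\tau,a,N)$. Then there is an estimator that uses*
$$k=\Big\lceil(1+C\theta)\frac Q{2\tau}+\frac C\theta\ln\frac1\xi\Big\rceil$$
*independent degree-biased samples and has expected loss at most $\varepsilon+C\xi$ for every $p\in\mathcal P(\theta,a)$.*

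**Lemma 5.** *Fix $0<\theta\le1/100$, and let $a$ be sufficiently large in terms of $\theta$. Let $\mathcal R_k$ be the minimax expected loss over $\mathcal P(\theta,a)$ with $k$ degree-biased samples.*

*(a) For $\theta=1/100$ and each task, $\mathcal R_k\ge c\min\{1,\sqrt{\chi/k}\}$.*

*(b) For the degree distribution, $\liminf_{k\to\infty}\sqrt k\,\mathcal R_k\ge(1-2\theta)\sqrt{2a\ln a/\pi}$.*

The last two lemmas concern the number of rounds and the accuracy of the existing estimators.

**Lemma 6.** *Let $\tau\ge C$, $a\ge3$, and $N\ge\tau^C$. For each task, a crawler with at most $N^c$ queries and error at most $1/30$ on the simple graphs in $\mathcal H(\tau,a,N)$ needs at least $c\tau\ln N$ rounds.*

**Lemma 7.** *Let $\theta$ and $a$ be as in Lemma 5, and let $\tau\ge\theta^{-2}$. There is a simple graph with relaxation time at most $\tau$ and average degree at most $a$ on which the following holds. From any start, the re-weighted estimator based on $r$ steps of NB-HO-RW or HO-RW satisfies*
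$$\liminf_{r\to\infty}\sqrt r\,\mathbb E\|\hat p-p\|_1\ge(1-C\theta)\sqrt{4\tau a\ln a/\pi}.$$

## 3 Results

### 3.1 Numbers of queries and rounds

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for each task whenever $\tau,a\ge C$, $0<\varepsilon\le c$, and $N\ge(\tau a/\varepsilon)^C$.*

*(a) Parallel copies of NB-HO-RW, each after a burn-in, achieve error at most $\varepsilon$ with at most $C\tau(\ln N+\chi/\varepsilon^2)$ queries in at most $C\tau\ln N$ rounds.*

*(b) Every crawler with error at most $\varepsilon$ needs at least $c\tau(\ln N+\chi/\varepsilon^2)$ queries. If it makes at most $N^c$ queries, it needs at least $c\tau\ln N$ rounds. Both bounds hold already for simple graphs.*

*Proof.* (a) Let $r$ be a large constant multiple of $\tau\chi/\varepsilon^2$. We run $\lceil r/b\rceil$ walks in parallel, each with a burn-in followed by $b$ steps of NB-HO-RW, and pool the samples. This takes $O(r+b)$ queries and $O(b)$ rounds.

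Equations (3) and (4) give the claim for the degree distribution. The loss for the average degree is at most $2|\bar d\,\Psi-1|$, whose mean is $O(\sqrt{\tau a/r})$. For the proportion, we apply Eq. (2) to the two attribute classes in place of the degree classes. By Lemma 1, each of its three terms has mean $O(\sqrt{\tau a/r})$.

(b) We first show that $Q=\Omega(\tau\chi/\varepsilon^2)$, for which we may assume $Q\le\tau\chi/\varepsilon^2$. Lemma 4, with $\theta=1/100$ and $\xi=\varepsilon$, gives an estimator with expected loss $O(\varepsilon)$ from $O(Q/\tau+\ln(1/\varepsilon))$ samples. By Lemma 5(a), this number is $\Omega(\chi/\varepsilon^2)$. The logarithmic term is negligible when $a$ is large, so the bound follows.

Lemma 6 gives the bound on rounds. A crawler with $Q$ queries uses at most $Q$ rounds, so we also have $Q\ge\min\{N^c,c\tau\ln N\}=\Omega(\tau\ln N)$. ∎

### 3.2 The leading constant

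We now focus on the degree distribution and define
$$\varepsilon_*=\sqrt{\frac{4\tau a\ln a}{\pi Q}}.$$

**Theorem 2.** *There is an absolute constant $C$ and, for every $\eta>0$, a number $a_\eta$ with the following property. Fix $\tau,a\ge a_\eta$. Let $Q$ be sufficiently large in terms of $\eta$, $\tau$, and $a$, and let $Q^C\le N\le\exp(Q^{1/6})$.*

*(a) A crawler based on S-HO-RW makes at most $Q$ queries and has error at most $(1+\eta)\varepsilon_*$.*

*(b) Every crawler with $Q$ queries has error at least $(1-\eta)\varepsilon_*$, already on simple graphs.*

*(c) The re-weighted estimator based on $\lfloor Q/2\rfloor$ steps of NB-HO-RW or HO-RW has error at least $(\sqrt2-\eta)\varepsilon_*$, even if its burn-in is free.*

*Proof.* Choose $\theta$ small in terms of $\eta$. Part (b) follows from Lemma 4 with $\xi=1/Q$ and Lemma 5(b). Part (c) follows from Lemma 7.

For part (a), choose $K$ large in terms of $\eta$, and then choose $a_\eta$ large in terms of $K$ and $\theta$. Let $S$ be the set of nodes with degree at most $a/K^6$. The crawler works as follows.

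1. After a burn-in, run a pilot NB-HO-RW for $\lfloor Q/K\rfloor$ steps. If the fraction of its steps in $S$ exceeds $K^{-4}/2$, return its re-weighted estimate.
2. Otherwise, perform $u=\lfloor Q^{4/5}\rfloor$ independent runs of S-HO-RW. Each has its own burn-in and $\ell=\lfloor(1-5/K)Q/(2uL)\rfloor$ blocks.
3. For $d\le a/K^6$, let $\Phi_d$ be the sum of all scores $Z(f_d)$ divided by $u\ell L$. For larger $d$, take $\Phi_d$ from the pilot. Return the combined estimate $\hat p_d=\Phi_d/\Psi$.

If the budget runs out, the crawler returns an arbitrary distribution. All bounds below are uniform over $\mathcal H(\tau,a,N)$. We write $O_*$ for bounds whose constants may depend on $\tau$, $a$, and $K$.

*The pilot estimate.* We have $\nu(S)\le a/(K^6\bar d)$. Hence, if $\nu(S)\ge K^{-4}/4$, then $\bar d\le4a/K^2$. In this case, Eqs. (3) and (4) show that the pilot estimate has expected loss $O(\varepsilon_*/\sqrt K)$.

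*The budget.* Suppose that $\nu(S)\le K^{-4}$. The burn-ins use $O_*(Q^{29/30})$ queries. By Lemma 2, the expected total number of queries is at most $(1-2/K+o(1))Q$. The number of steps in a block has third moment $O_*(1)$, so the cost of one run has second moment $O_*(\ell^2)$. By Chebyshev's inequality, the budget runs out with probability $O_*(1/u)=o(Q^{-1/2})$. We may therefore analyze the combined estimate without the budget limit.

*The combined estimate.* We continue to assume $\nu(S)\le K^{-4}$. Consider a sum $Y$ of independent centered variables, with variance $s^2$, whose third absolute moments add up to $\beta$. Its Wasserstein distance from $\mathcal N(0,s^2)$ is at most $\beta/s^2$ [16]. Using $\mathbb E|Y|\le s$ when $s\le\beta^{1/3}$, we obtain in all cases
$$\mathbb E|Y|\le\sqrt{2/\pi}\,s+\beta^{1/3}.$$

We apply this to $Y=\Phi_d-\nu(f_d)$, which is a sum over the $u$ runs. Minkowski's inequality gives $\beta=O_*(u^{-2})$, so $\beta^{1/3}=o(Q^{-1/2})$. Lemma 2 and Eq. (4) now yield
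$$\sum_{d\le a/K^6}\mathbb E|\bar d\,\Phi_d-p_d|\le\Big(1+\frac C{\sqrt K}\Big)\sqrt{\frac2\pi\cdot\frac{\tau a(1+\ln a)}{u\ell L}}+o(Q^{-1/2}).$$
Since $u\ell L=(1-5/K+o(1))Q/2$, the right-hand side is at most $(1+O(K^{-1/2}))\varepsilon_*$.

By Lemma 1 and Eq. (4), the larger degrees contribute $O(\sqrt{K\ln K}\sqrt{\tau a/Q})$ to each of the two terms in Eq. (2). By Lemma 2 with $f(i)=\mathbf 1_{\{v_i\in S\}}/d_i$, the smaller degrees contribute $O(\sqrt{\tau a/Q})$ to the last term. Both amounts are $O(\varepsilon_*/\sqrt K)$ once $\ln a\ge K^3$.

*The choice between the estimates.* By Lemma 1, the fraction observed by the pilot is within $K^{-4}/4$ of $\nu(S)$, except with probability $O_*(1/Q)$. Outside this event, the crawler returns an estimate whose condition on $\nu(S)$ holds. If both conditions hold, its loss is at most the sum of the two losses. The error is therefore at most $(1+O(K^{-1/2}))\varepsilon_*$. ∎

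### 3.3 Hyperedge properties

Let $H^*$ be the dual hypergraph, in which nodes and hyperedges exchange roles.

**Corollary 1.** *With adjusted constants, Theorem 1 holds for the size distribution, the average size, and the proportion of hyperedges with a binary attribute, over the hypergraphs with $\tau(H)\le\tau$, $\bar s\le a$, and $D\le N$. Theorem 2 holds for the size distribution over the hypergraphs with $\tau(H^*)\le\tau$, $\bar s\le a$, and $D\le N$. The hard inputs are duals of simple graphs.*

*Proof.* Duality exchanges the two kinds of queries, and one query converts a seed of one kind into a seed of the other. It also exchanges $A$ and $B$, so it preserves NB-HO-RW.

It remains to compare the relaxation times. Let $\Pi_v$ and $\Pi_e$ average a function on $\mathcal E$ over the incidences of each node and of each hyperedge, respectively. We have $I-\Pi_e\preceq I-A\preceq2(I-\Pi_e)$, and likewise for $\Pi_v$ and $B$. The operators $\Pi_v\Pi_e\Pi_v$ and $\Pi_e\Pi_v\Pi_e$ have the same nonzero eigenvalues. Hence $\tau(H)$ and $\tau(H^*)$ differ by a factor of at most two. ∎

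## 4 Conclusions

In this study, we determined the worst-case numbers of queries and rounds needed to estimate degree and size distributions, their averages, and proportions by crawling. In the range of Theorem 1, unlimited memory and adaptivity improve on NB-HO-RW with a burn-in by at most a constant factor. In the limit of Theorem 2, splitting at low-degree nodes saves a factor of at least two in queries, and no crawler has a smaller leading constant.

Our results have limitations. They concern the worst case and do not predict the gain on a particular empirical hypergraph. The crawlers need bounds on the relaxation time, the average degree, and the size. Our estimates approach the leading constant slowly in $a$. The exact constant for small average degree, and the complexity when the budget is comparable to the size of the hypergraph, remain open.

## Appendix A Proof of Lemma 1

We may assume $\nu(f)=0$. We regard functions on nodes as functions on $\mathcal E$ with the uniform measure, which preserves inner products. Since $H$ is connected, there is a function $h$ on $\mathcal E$ with $(2I-A-B)h=f$. Let
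$$J=\langle h,f\rangle=\langle h,(I-A)h\rangle+\langle h,(I-B)h\rangle.$$

First, we bound $J$. Let $g$ be the average of $h$ over the incidences of each node. At a node with $d_i>1$, the matrix $B$ multiplies $h-g$ by $-1/(d_i-1)$. At a node with $d_i=1$, we have $h=g$. Thus $\|h-g\|^2\le\langle h,(I-B)h\rangle$. Using $\langle g,Ag\rangle=\langle g,Tg\rangle$ and $I-A\preceq2I$, we get
$$\frac{\|g-\nu(g)\|}{\sqrt\tau}\le\langle g,(I-A)g\rangle^{1/2}\le\langle h,(I-A)h\rangle^{1/2}+\sqrt2\,\|h-g\|\le\sqrt{3J}.$$
Therefore $J=\langle g,f\rangle\le\sqrt{3\tau J}\,\|f\|$, which gives $J\le3\tau\|f\|^2$.

Second, we use the forward–backward martingale decomposition of Lyons and Zheng [17]. Write $\omega_{2k-1}=(X_k,Y_{k-1})$ and $\omega_{2k}=(X_k,Y_k)$. Each $\omega_t$ is uniform on $\mathcal E$, and the kernel $P_t$ from $\omega_t$ to $\omega_{t+1}$ alternates between $A$ and $B$. By symmetry, the reversed sequence has the same kernels. Define
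$$M^+=\sum_{t=1}^{2r}\big(h(\omega_{t+1})-P_th(\omega_t)\big),\qquad M^-=\sum_{t=1}^{2r}\big(h(\omega_{t-1})-P_{t-1}h(\omega_t)\big).$$
The terms within each sum are orthogonal. Since $\mathbb E(h(\omega_{t+1})-h(\omega_t))^2=2\langle h,(I-P_t)h\rangle$, each sum has second moment at most $2rJ$. Telescoping gives
$$2\sum_{k=1}^rf(X_k)=M^++M^-+\big(h(\omega_1)-h(\omega_0)\big)-\big(h(\omega_{2r+1})-h(\omega_{2r})\big).$$
Each of the four terms has $L^2$ norm at most $\sqrt{2rJ}$. Hence $\operatorname{Var}(\sum_kf(X_k))\le8rJ\le24r\tau\|f\|^2$. ∎

## Appendix B Proof of Lemma 2

We may assume that $S$ is nonempty. Let $\tilde T=(1-1/L)T$ and $h=(I-\tilde T)^{-1}f$. Then $h(x)$ is the expected sum of $f$ along a segment from $x$. Each new segment has the same conditional law as $X_\sigma,\dots,X_{\Lambda-1}$. Hence a block started at $x$ has expected score $h(x)$, and $\nu(h)=L\nu(f)$. This proves the claim about the mean.

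On functions with mean zero, $(I-\tilde T)^{-1}$ has norm at most $\tau$. Since $\nu(f)^2\le\nu(S)\|f\|^2$, we get
$$\|h-\nu(h)\|\le\tau\|f\|,\qquad\langle f,h\rangle\le\tau\|f\|^2+L\nu(f)^2\le(1+K^{-3})\tau\|f\|^2.\tag{5}$$

*The point of splitting.* Let $\rho(x)=(K/\tau)\mathbf 1_{\{x\in S\}}$ and $w(x)=P_x(\sigma<\Lambda)\in(0,1]$. Conditioning on the first coin gives $w=\rho+(1-\rho)\tilde Tw$. Therefore
$$\kappa:=w-\tilde Tw=\rho\,(1-\tilde Tw)\ge0.$$
Reversing the trajectory before time $\sigma$, we obtain
$$P_\nu(\sigma<\Lambda,\,X_\sigma=x)=\nu_x\rho(x)\sum_{t\ge0}\Big(1-\frac1L\Big)^t\,\mathbb E_x\prod_{j=1}^t(1-\rho(X_j))=L\nu_x\kappa(x).$$
Indeed, the sum is $L$ times the probability of no success at times $1,\dots,\Lambda-1$, and this probability is $1-\tilde Tw(x)$.

The inequality $2h(x)h(y)\le h(x)^2w(y)/w(x)+h(y)^2w(x)/w(y)$ and reversibility give the standard ground-state bound $\langle h,\tilde Th\rangle\le\nu(h^2\,\tilde Tw/w)$. Consequently,
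$$\mathbb E_\nu[h(X_\sigma)^2;\sigma<\Lambda]=L\nu(\kappa h^2)\le L\nu(\kappa h^2/w)\le L\langle h,(I-\tilde T)h\rangle=L\langle f,h\rangle.\tag{6}$$

*One block.* The sum of $f$ along a whole stationary segment has second moment $L\langle f,2h-f\rangle\le2L\langle f,h\rangle$. Since $f\ge0$, the same bound holds for the sum from time $\sigma$ onward. Averaging $K$ copies divides its conditional variance by $K$. By Eq. (6), the second part of $Z(f)$ thus has second moment at most $(1+2/K)L\langle f,h\rangle$.

For the first part, take the coins from an infinite sequence independent of the segment. The number $F$ of failures before the first success has mean at most $\tau/K$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\nu\Big(\sum_{t<\sigma}f(X_t)\Big)^2\le\mathbb E[F]\;\mathbb E_\nu\sum_{t<\Lambda}f(X_t)^2\le\frac{L\tau}K\|f\|^2.$$
Together with Eq. (5), these bounds give $\mathbb EZ_1^2\le(1+C/\sqrt K)L\tau\|f\|^2$.

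*Several blocks.* The starting nodes of the blocks form a stationary chain with kernel $L^{-1}T(I-\tilde T)^{-1}$. Its norm on functions with mean zero is at most $1/K$. Hence, for $j\ge1$,
$$|\operatorname{Cov}(Z_1,Z_{1+j})|\le(\mathbb EZ_1^2)^{1/2}K^{1-j}\tau\|f\|.$$
These covariances add up to $O(K^{-1/2})L\tau\|f\|^2$, which proves the variance bound.

Finally, $P_\nu(\sigma<\Lambda)\le L(K/\tau)\nu(S)\le K^{-2}$. A block therefore has at most $L+KL\cdot K^{-2}$ steps in expectation. ∎

## Appendix C Proof of Lemma 3

(a) We use a special case of the effective strong convergence theorem of Chen, Garza-Vargas, Tropp, and van Handel [18, Section 3]. Consider a self-adjoint polynomial of degree one in $g\ge2$ unitaries and their adjoints, with $n_0\times n_0$ matrix coefficients, whose norm is at most one for all unitaries. Substitute independent uniform $k\times k$ permutation matrices, restricted to vectors with sum zero. For fixed $t>0$, the resulting norm exceeds the norm in the regular representation of the free group by more than $t$ with probability at most $C_t\,n_0(\ln g)^8/k$.

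We apply this to the normalized adjacency matrix of the lift, with one permutation for each edge of $G$. Its eigenvalues are those of $G$ together with those of the restricted operator. In the regular representation, we obtain the normalized adjacency operator of a forest with minimum degree at least three.

Root each tree, and use $2|f(x)f(y)|\le f(x)^2/\sqrt2+\sqrt2f(y)^2$ for a parent $x$ and its child $y$. A node of degree $d$ receives a total coefficient of at most $(d+1)/\sqrt2\le(2\sqrt2/3)d$. Thus the norm on the forest is at most $2\sqrt2/3<0.95$. With the required probability, all new eigenvalues are at most $0.95$.

(b) We expose an edge of the lift only when one of its ends is queried. There are at most $Qn_0$ exposures. Each new end is uniform among at least $k-Qn_0$ nodes, of which at most $Qn_0+1$ have been met. With probability at least $1-\xi$, no node is met twice. Until such a meeting, the responses can be taken to be those of the tree run. ∎

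## Appendix D Proof of Lemma 4

Chierichetti and Haddadan also hide parts of a graph behind rare edges [8]. Here we hide every community from every other one, which lets us prescribe the degree distribution and retain the leading constant.

*Construction.* Let $W$ be an integer close to a sufficiently large fixed power of $\tau aQ/\xi$. In particular, $a^4$, $Q$, and $\tau$ are at most $\theta W$. For each $d\in[1/\theta,a^2]$, fix a simple $d$-regular graph $G_d$ with relaxation time at most 20 and between $W$ and $W+a^4$ edges. Lemma 3(a), applied to the complete graph on $d+1$ nodes, provides one.

Let $M=\lceil(1+100\theta)W/\tau\rceil$. We construct a graph $G$ as follows.

1. For each $i=1,\dots,M$, independently draw $(d,y)$ from $q$. Community $i$ is a copy of $G_d$ whose nodes all have attribute $y$.
2. In each community $i$, independently choose distinct edges $(e_{ij})_{j\ne i}$. The choice is uniform subject to every node lying in at most $\theta d$ chosen edges.
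3. For each $i<j$, write $e_{ij}=uv$ and $e_{ji}=u'v'$, with ends in a fixed order. Replace these edges by $uu'$ and $vv'$.

The graph $G$ is simple, and action 3 preserves all degrees. The seed is a fixed node of community 1.

To see that action 2 is possible, suppose that at most $M$ edges have been chosen. At most $4M/(\theta d)$ nodes lie in $\lfloor\theta d\rfloor\ge\theta d/2$ of them. Since $M\le3\theta^2W$, the number of edges that cannot be chosen next is at most
$$M+4M/\theta\le13\theta W.\tag{7}$$

*Relaxation time.* Given $f$, let $m_i$ be its mean on community $i$, and let $\bar m$ be the average of the $m_i$. Put $g=f-m_i$ on community $i$ and $V=\sum_ud_ug(u)^2$. Let $E_{\rm in}$ and $E_{\rm out}$ be the sums of $(f(u)-f(v))^2$ over the edges of $G$ within and between communities, and let $E=E_{\rm in}+E_{\rm out}$.

The sum of $(g(u)-g(v))^2$ over the removed edges is at most $2\theta V$, and the same holds for the added edges. Equation (1) for the graphs $G_d$ gives $V\le20(E_{\rm in}+2\theta V)$, so $V\le40E_{\rm in}$. Two edges join each pair of communities. Hence
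$$2M\sum_i(m_i-\bar m)^2=2\sum_{i<j}(m_i-m_j)^2\le\big(\sqrt{E_{\rm out}}+\sqrt{80\theta E_{\rm in}}\big)^2\le(1+80\theta)E.$$
It follows that
$$\sum_ud_u(f(u)-\bar m)^2\le V+2(1+\theta)W\sum_i(m_i-\bar m)^2\le\Big(40+\frac{(1+\theta)(1+80\theta)}{1+100\theta}\,\tau\Big)E\le\tau E,$$
where we used $40\le\theta\tau$. Thus $G$ is connected and $\tau(G)\le\tau$.

*Passing to the tree run.* A community of degree $d$ has $(2W/d)(1+O(a^4/W))$ nodes. We apply Chebyshev's inequality to the frequencies of the at most $2a^2$ pairs $(d,y)$. With probability at least $1-\xi$, the joint distribution of degrees and attributes in $G$ is within $\xi/a^2$ of $p$ in $L^1$. The average degree is then within $\xi$ of the mean degree of $p$, and so it is at most $a$.

Take a random lift as in Lemma 3. Its size is polynomial in $\tau aQ/\xi$, so it belongs to $\mathcal H(\tau,a,N)$ with probability at least $1-2\xi$. All losses are at most 2. By Lemma 3(b), the tree run on $G$ has expected loss at most $\varepsilon+C\xi$ with respect to $p$.

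*Simulation.* In the tree run, a node other than the seed can be queried only after the edge to its parent has been queried. An edge query reveals only a fresh identifier. We can therefore simulate the run by following at most $Q/2$ edges of $G$, one for each newly queried node.

We perform actions 1 and 2 for a community only when the simulation first enters it. This uses one degree-biased sample per community entered and no other knowledge of $p$.

It remains to count the communities entered. Condition on all pairs $(d,y)$ and on the history of the simulation. In each community $i$, the history specifies some of the $e_{ij}$ and at most $Q$ edges that were not chosen. The choice in action 2 is uniform subject to this information.

If community $j$ has not been entered, then $e_{ij}$ has not been revealed. Given also all other chosen edges, it is uniform on at least $(1-14\theta)W$ edges, by Eq. (7). Summing over $j$, the next edge followed enters a new community with conditional probability at most
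$$\beta=\frac M{(1-14\theta)W}\le\frac{1+C\theta}\tau.$$

The number $Y$ of such entries satisfies $\mathbb Ee^{\theta Y}\le\exp(\theta(1+\theta)\beta Q/2)$. Hence
$$Y\le(1+\theta)\beta Q/2+\theta^{-1}\ln(1/\xi)$$
with probability at least $1-\xi$. The simulation needs $Y+1$ samples. Stopping it with an arbitrary output when it needs more than $k$ adds at most $2\xi$ to the expected loss. ∎

## Appendix E Proof of Lemma 5

Let $\gamma=\sum_{1/\theta\le d\le a}1/d$, so that $\gamma/\ln a\to1$. We define a distribution $p^\circ$, with all attributes zero, by
$$p^\circ_d=\frac{1-t}{\gamma d}\quad(1/\theta\le d\le a),\qquad p^\circ_{a^2}=t.$$
We choose $t\in(0,1/a)$ so that the mean degree is $a-2$. Each degree in $[1/\theta,a]$ then has degree-biased probability $\Theta(1/(a\ln a))$.

(a) For the degree distribution, we use Assouad's method [19, Chapter 2]. Let $0<s\le1/4$. For each triple $\{3j-1,3j,3j+1\}\subset[100,a]$, either leave $p^\circ$ unchanged or add $sp^\circ_{3j}(1,-2,1)$ on the triple. These changes preserve the total mass and the mean degree.

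Two choices that differ on one triple have degree-biased laws with chi-square divergence $O(s^2/(a\ln a))$. For $s=c\min\{1,\sqrt{a\ln a/k}\}$, the laws of $k$ samples are therefore within total variation distance $1/2$. For any output, its two losses on that triple add up to at least $4sp^\circ_{3j}$. Averaging over all choices gives $\mathcal R_k\ge s\sum_jp^\circ_{3j}\ge s/4$.

For the other tasks, let $0\le s\le1$. Let $q^s$ give mass $200/a$ to $(100,0)$, mass $200(1+s)/a$ to $(100,1)$, and the remaining mass to $(a^2,0)$. The corresponding distribution has
$$\bar d=\frac a{4+2s+z_s},\qquad\mu=\frac{2+2s}{4+2s+z_s},\qquad z_s=\frac1a\Big(1-\frac{400+200s}a\Big).$$
It belongs to $\mathcal P(1/100,a)$. Passing from $q^0$ to $q^s$ changes both $\mu$ and $\ln\bar d$ by $\Omega(s)$, while the chi-square divergence is $O(s^2/a)$. The same two-point argument with $s=c\min\{1,\sqrt{a/k}\}$ gives the claim.

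(b) We restrict attention to distributions with the support of $p^\circ$. The map $q\mapsto p_d=(q_d/d)/\sum_j(q_j/j)$ is smooth. Its influence function and the variance of that function are
$$\psi_d(j)=\frac{\bar d\,(\mathbf 1_{\{j=d\}}-p_d)}j,\qquad\sigma_d^2=\sum_jq_j\psi_d(j)^2\ge\frac{\bar d\,p_d(1-p_d)^2}d.$$
At $p^\circ$ and for large $a$,
$$\sum_d\sigma_d\ge(1-\theta)\sqrt{(a-2)(1-t)\gamma}\ge(1-2\theta)\sqrt{a\ln a}.\tag{8}$$

We now apply the local asymptotic minimax theorem [20, Theorem 8.11]. For a smooth function of a positive multinomial parameter, it states that the limit inferior of $\sqrt k$ times the minimax $L^1$ risk over any neighborhood is at least $\mathbb E\|Y\|_1$. Here $Y$ is the centered Gaussian vector with the covariance of the influence function. A neighborhood of $p^\circ$ lies in $\mathcal P(\theta,a)$, and $\mathbb E\|Y\|_1=\sqrt{2/\pi}\sum_d\sigma_d$. ∎

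## Appendix F Proof of Lemma 6

We lift a stretched expander. Stretched expanders were used for lower bounds on walk-based estimators in Ref. [21].

First, suppose that each edge of a graph $G$ is replaced by a connected gadget that contains its two ends and has at most $k$ edges. The new graph $G'$ satisfies
$$\tau(G')\le4k^2(\tau(G)+1).\tag{9}$$
To see this, let $E_e$ be the sum of squared differences of $f$ along the edges of the gadget of $e$, and let $E=\sum_eE_e$. Any two values of $f$ in that gadget differ by at most $\sqrt{kE_e}$. Choose an end $u_e$ of each $e$, and let $z$ be the minimizer in Eq. (1) for $G$. The left-hand side of Eq. (1) for $G'$ is at most
$$\sum_e2k\big(2(f(u_e)-z)^2+2kE_e\big)\le4k^2\tau(G)E+4k^2E.$$

Second, we construct two inputs. Fix a small absolute constant $c_0$, and assume $Q,\tau\le N^{c_0}$. By Lemma 3(a), there is a simple cubic graph with $n_0=\Theta(N^{c_0})$ nodes and relaxation time at most 20. Insert into each edge a chain of $h=\lfloor c\sqrt\tau\rfloor$ diamonds, where a diamond is a complete graph on four nodes with one edge removed. The result is a simple cubic graph $G$ with $\tau(G)=O(h^2)$.

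Fix an original node $o$, and let $\rho=h\lfloor\tfrac12\log_2n_0\rfloor$. We call a node *far* if its distance from $o$ is at least $\rho$. Only $O(\sqrt{n_0})$ gadgets contain a node that is not far. Hence at least half of the edges have two far ends.

Let $H_0$ be a random lift of $G$ as in Lemma 3 with $\xi=1/10$. All its attributes are zero, and the seed is a copy of $o$. We obtain $H_1$ by subdividing every edge that lies over an edge with two far ends. The new nodes have attribute 1, and the common nodes and edges keep their identifiers.

For small $c_0$ and $c$, Lemma 3(a) and Eq. (9) show that both graphs belong to $\mathcal H(\tau,a,N)$ with probability at least $9/10$. At least $3/7$ of the nodes of $H_1$ are new. Thus, for each task, the losses of any output on $H_0$ and $H_1$ add up to at least $1/7$. The two runs agree unless the run on $H_0$ queries a copy of a far node.

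Third, we bound the probability of this event in the tree run with $R\le Q$ rounds. Every queried node has depth $j\le R$. By the symmetry of the cubic tree, it is uniform among the nodes of depth $j$, conditionally on all responses.

Simple random walk on this tree reaches depth $j$ within $6j$ steps with probability at least $1/2$. Its position on arrival is uniform and independent of the arrival time. Moreover, the Carne–Varopoulos bound [22, Theorem 13.4] states that simple random walk on a regular graph moves from $x$ to $y$ in $t$ steps with probability at most $2\exp(-\operatorname{dist}(x,y)^2/(2t))$. The probability of querying a copy of a far node is therefore at most
$$Q\cdot2\cdot6R\cdot2|V(G)|\,e^{-\rho^2/(12R)}\le Ne^{-\rho^2/(12R)}.$$

If $R\le\rho^2/(24\ln N)$, this is at most $1/N$. With probability at least $1/2$, both inputs then belong to the class and receive the same output. The error would be at least $1/28$, a contradiction. Hence $R>\rho^2/(24\ln N)=\Omega(\tau\ln N)$. ∎

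## Appendix G Proof of Lemma 7

Take a graph $G$ from Appendix D with target distribution $p^\circ$. We define $\psi_d$ and $\sigma_d$ from the degree distribution of $G$ itself. By Eq. (8) and continuity, for large $W$ we can fix $G$ with $\bar d\le a$ and $\sum_d\sigma_d\ge(1-3\theta)\sqrt{a\ln a}$.

Fix $d$, and let $f(u)=\psi_d(d_u)$. Then $\nu(f)=0$ and $\|f\|=\sigma_d$. The function $f$ has a constant value $m_i$ on community $i$, so
$$\frac1D\sum_{\text{edges }uv}(f(u)-f(v))^2\le\frac{2M}D\sum_im_i^2\le\frac MW\|f\|^2.\tag{10}$$

We give the edge $uv$ the conductance $c_{uv}=(1-1/d_u-1/d_v)^{-1}$, which lies in $[1,(1-2\theta)^{-1}]$. Since $\nu(f)=0$, there is a potential $\phi$ such that $J(u,v)=c_{uv}(\phi(v)-\phi(u))$ satisfies $\sum_{v\sim u}J(u,v)=-d_uf(u)$. For NB-HO-RW, the variables
$$\zeta_k=f(X_k)+\Big(1-\frac1{d_{X_k}}\Big)J(X_k,X_{k+1})+\frac1{d_{X_k}}J(X_k,X_{k-1})$$
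are bounded martingale differences. In their sum, $J(X_k,X_{k+1})$ has coefficient $1/c_{X_kX_{k+1}}$, so these terms telescope. Hence $\sum_k\zeta_k$ and $\sum_kf(X_k)$ differ by a bounded amount.

In stationarity, given $X_k=u$, the nodes $X_{k-1}$ and $X_{k+1}$ form a uniform ordered pair of distinct neighbors of $u$. Therefore
$$\mathbb E\zeta_k^2=\sum_u\nu_u\Big(1-\frac2{d_u}\Big)\Big(\frac1{d_u}\sum_{v\sim u}J(u,v)^2-f(u)^2\Big)\ge2(1-2\theta)\langle f,\phi\rangle-\|f\|^2.$$
Here we used $c_{uv}\ge1$ and the identity
$$\langle f,g\rangle=\frac1D\sum_{\text{edges }uv}c_{uv}(\phi(u)-\phi(v))(g(u)-g(v))$$
with $g=\phi$. The same identity with $g=f$, the Cauchy–Schwarz inequality, and Eq. (10) give $\langle f,\phi\rangle\ge(1-2\theta)(W/M)\|f\|^2$. Thus
$$\mathbb E\zeta_k^2\ge(1-C\theta)\,2\tau\sigma_d^2.$$
For HO-RW, the same bound follows with $c_{uv}=1$ and $\zeta_k=f(X_k)+J(X_k,X_{k+1})$.

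Both chains are irreducible on a connected graph with minimum degree at least three. We have $\hat p_d-p_d=(r\bar d\,\Psi)^{-1}\sum_{k=1}^rf(X_k)$, and $\bar d\,\Psi\to1$ almost surely. By the martingale central limit theorem, $\sqrt r(\hat p_d-p_d)$ converges in distribution to a centered normal variable with variance $\mathbb E\zeta_k^2$. Fatou's lemma gives
$$\liminf_{r\to\infty}\sqrt r\,\mathbb E|\hat p_d-p_d|\ge(1-C\theta)\sqrt{4\tau/\pi}\;\sigma_d.$$
Summing over $d$ completes the proof. ∎
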